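# When the EM Algorithm Almost Always Converges to a Local Maximum

Claude

*Autonomous unpublished manuscript*

## SUMMARY

General theory takes the EM and EM gradient algorithms only as far as a stationary point, although limits other than local maxima are commonly regarded as accidents. The present paper determines when this belief holds in several important settings. We first show that the iterates of a real analytic map of a connected open set into itself converge to an unstable fixed point only from a null set of starts. The map may be singular everywhere, as EM maps often are.

Next consider an analytic model for continuous data with $p$ parameters, in which the $Q$-function has a negative definite Hessian and attains its maximum, and every parameter direction is informed by at least $2p$ observations. For almost every sample and almost every start, the EM sequence either leaves every compact set or converges linearly to a non-degenerate local maximum. Similar results cover suitable versions of the EM gradient algorithm, and arbitrary data under almost every prior from a family of full rank.

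Normal mixtures with unrestricted covariance matrices are singular models and need a separate argument. With at least $2p$ observations, for almost every sample and start, either the likelihood tends to infinity or EM converges linearly to a local maximum, possibly with some zero weights. In contrast, for two univariate normal components with a common variance, every sample with non-zero skewness has an open set of starts whose limits are not local maxima.

*Keywords*: ANALYTIC MAP; CONVERGENCE; EM GRADIENT ALGORITHM; NORMAL MIXTURE; SADDLE POINT; TRANSVERSALITY

## 1. INTRODUCTION

The EM algorithm (Dempster *et al.*, 1977) is used to find maxima, but its theory promises less. Wu (1983) gave conditions under which its limit points are stationary. Lange (1995) introduced the EM gradient algorithm. He also proved that a continuous generalized EM algorithm converges to a stationary point when the log-likelihood is upper compact and its stationary points are isolated. Recent non-asymptotic bounds for general likelihoods likewise concern stationarity (Kunstner *et al.*, 2021). The limit can be a saddle point, as an example of Murray (1977) shows. Lange suggested that such examples depend on special symmetries and that a local maximum is nearly always reached. Our purpose is to find out how far this is true.

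We adopt Lange's notation. The log-likelihood is $L(\theta)$, and the E-step at the current point $\phi$ produces $Q(\theta|\phi)$. The operator $\mathrm d^{20}$ takes the Hessian of $Q$ in its first argument, and $*$ denotes transpose. Put $B(\theta)=-\mathrm d^{20}Q(\theta|\theta)$. The EM gradient map with step length $t$ is

$$M_t(\theta)=\theta+tB(\theta)^{-1}\mathrm dL(\theta). \tag{1}$$

At a stationary point $\phi$ where $B(\phi)$ is positive definite,

$$\mathrm dM_t(\phi)=I+tB(\phi)^{-1}\mathrm d^2L(\phi), \tag{2}$$

and the EM map has the same differential as $M_1$. The matrix $B(\phi)+\mathrm d^2L(\phi)$ is positive semidefinite, because $L-Q(\cdot|\phi)$ is least at $\phi$. Hence the eigenvalues of matrix (2) are real and at least $1-t$. One of them exceeds 1 exactly when $\mathrm d^2L(\phi)$ has a positive eigenvalue. One equals 1 exactly when $\phi$ is *degenerate*, meaning that $\mathrm d^2L(\phi)$ is singular.

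Instability of a saddle point does not by itself make its basin negligible, since earlier iterations might compress an open set onto its stable manifold. Lee *et al.* (2019) excluded this by requiring a non-singular differential everywhere. Cheridito *et al.* (2024) and Mușat and Boumal (2025) worked with maps that are non-singular almost everywhere. Jin *et al.* (2016) proved saddle avoidance for a first-order variant of EM for normal mixtures. These arguments do not apply directly to an EM map that is singular at every point. Moreover, they say nothing about degenerate stationary points with no positive curvature, which can attract open sets.

We remove the first difficulty with an identity between the ranges of iterated differentials. We remove the second, where it can be removed, by showing that almost no sample produces such points. 'Almost every' refers to Lebesgue measure. Thus the conclusions hold with probability 1 when the data and the start have densities, whether or not the model is correct.

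Call an EM problem *analytic* if

- its parameter domain $U\subset\mathbb R^p$ is open and convex,
- $L(\theta)$ and $Q(\theta|\phi)$ are real analytic,
- $\mathrm d^{20}Q(\theta|\phi)$ is negative definite, and
- $Q(\cdot|\phi)$ attains its maximum in $U$.

The EM map is then analytic by the implicit function theorem, and its fixed points are the stationary points of $L$. As usual, $L$ is *upper compact* if all sets $\{L\ge c\}$ are compact. A log-prior, when present, is added to both $L$ and $Q$.

The next section presents examples. Section 3 proves saddle avoidance for analytic maps. Sections 4 and 5 establish convergence to local maxima in regular models and in normal mixtures; the principal results are propositions 4 and 7. Section 5 ends with a counter-example, and the discussion notes some limitations.

## 2. EXAMPLES

Proposition 4 requires an analytic problem and one further condition. For independent continuous observations, each directional derivative of the log-likelihood must receive non-constant contributions from at least $2p$ observations. When scores have mean 0, this says that the Fisher information remains non-singular after any $2p-1$ observations are deleted. Alternatively, a prior can supply the necessary freedom.

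### 2.1. *Normal Data with Missing Values*

Murray's saddle point arises in fitting a multivariate normal distribution to incomplete vectors. Suppose that there are $p$ mean and covariance parameters and at least $2p$ complete cases. Each complete case has a non-constant score in every direction. For almost every sample the complete cases have a positive definite scatter matrix, and the problem is then analytic in the natural parameters.

The log-likelihood is also upper compact. Indeed, as the least eigenvalue $\lambda$ of the covariance matrix tends to 0, the complete cases impose a penalty of order $1/\lambda$, whereas the other cases gain at most order $\ln(1/\lambda)$. The complete cases also penalize large means and large eigenvalues. Thus, for almost every sample and start, EM converges to a non-degenerate local maximum.

### 2.2. *Robust Regression with t-Distributed Errors*

Consider linear regression with unknown scale and degrees of freedom. Lange (1995) verified negative definiteness of $\mathrm d^{20}Q$ after a reparameterization. The weighted least squares step has a positive residual for almost every sample. The update of the degrees of freedom exists because $E(\ln V-V)<-1$ for a positive non-constant random variable $V$.

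As functions of the residual, the location score is odd, the scale score is even and bounded, and the score for the degrees of freedom is even and unbounded. These three functions are therefore linearly independent modulo constants. Proposition 4 applies whenever the design matrix retains full column rank after the deletion of any $2p-1$ rows. Here $L$ is not upper compact, so the conclusion allows the iterates to leave every compact set.

### 2.3. *Markov Chains and Discrete Latent Variables*

Take a continuous time Markov chain observed at isolated times, with a free rate $\lambda_{rs}=\exp(\theta_{rs})$ for each permitted transition. Gamma priors contribute $\sum(a_{rs}\theta_{rs}-b_{rs}\lambda_{rs})$, with $a_{rs},b_{rs}>0$. The EM update is

$$\lambda_{rs}\longmapsto\frac{E(N_{rs})+a_{rs}}{E(T_r)+b_{rs}},$$

where $N_{rs}$ counts transitions, $T_r$ is occupation time, and expectations are conditional on the data. The problem is analytic. The log-posterior is upper compact since the likelihood is at most 1.

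Hence, for every data set of positive likelihood, almost every $(a_{rs})$ and almost every start, EM converges to a non-degenerate posterior mode. The same conclusion holds for latent class models and hidden Markov models with discrete outputs, under almost every choice of Dirichlet priors with parameters above 1.

### 2.4. *Normal Mixtures*

After one M-step, a fitted normal mixture has the mean and covariance of the sample. The EM map thus takes values in a lower dimensional surface and is singular everywhere. In addition, components can coincide, weights can vanish, and the likelihood is unbounded. Section 5 treats all these complications.

## 3. AVOIDANCE OF SADDLE POINTS

Write $A^n$ for the $n$-fold iterate of a map $A$. Call a fixed point *unstable* if the differential there has an eigenvalue of modulus above 1. We allow the fixed point to lie on the boundary of the domain of the iterates.

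*Proposition 1.* Let $W\subset\mathbb R^p$ be open and let $A:W\to\mathbb R^p$ be continuously differentiable. Suppose that $U\subset W$ is open and connected, that $A(U)\subset U$, and that $A$ is analytic on $U$. Then, for almost every $\theta\in U$, the sequence $A^n(\theta)$ does not converge to an unstable fixed point.

*Proof.* Let $\rho_n$ be the largest rank of $\mathrm dA^n$ on $U$. By the chain rule $\rho_n$ is non-increasing, so it equals some $\rho$ for all $n\ge N$, where $N\ge 1$. A non-zero analytic function on $U$ vanishes only on a null set. Applying this fact to minors gives a Borel set $G\subset U$ of full measure on which $\mathrm dA^n$ has rank $\rho$ for every $n\ge N$. For $\theta\in G$, consider

$$\mathrm dA^{n+N}(\theta)=\mathrm dA^N\{A^n(\theta)\}\,\mathrm dA^n(\theta).$$

The left-hand side has rank $\rho$, and the first factor on the right has rank at most $\rho$. Therefore

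$$\operatorname{range}\mathrm dA^{n+N}(\theta)=\operatorname{range}\mathrm dA^N\{A^n(\theta)\},\qquad \theta\in G,\ n\ge0. \tag{3}$$

We next use the cone construction of stable manifold theory (Shub, 1987). Let $\phi$ be an unstable fixed point and put $J=\mathrm dA(\phi)$. Split $\mathbb R^p=E\oplus F$ into the invariant subspaces belonging to eigenvalues of modulus above 1 and at most 1. There are norms on these subspaces and constants $\alpha>\beta>1$ such that

$$|Jv|\ge\alpha|v|\quad(v\in E),\qquad |Jv|\le\beta|v|\quad(v\in F).$$

Use the norm $\max(|v_E|,|v_F|)$ on $\mathbb R^p$, and let $\mathcal C$ be the open cone $\{v:|v_E|>|v_F|\}$. Fix a non-zero $e\in E$ and a positive $\epsilon<(\alpha-\beta)/2$. Since $J^Ne\in\mathcal C$, there is a closed ball $S$ about $\phi$ on which

$$\|\mathrm dA(\psi)-J\|\le\epsilon,\qquad \mathrm dA^N(\psi)e\in\mathcal C. \tag{4}$$

Suppose that two points of $S$ differ by $v\in\mathcal C$. By the mean value inequality, their images differ by a vector whose $E$-part has norm at least $(\alpha-\epsilon)|v_E|$ and whose $F$-part has norm at most $(\beta+\epsilon)|v_E|$. The difference thus stays in $\mathcal C$ and expands. Let $\Gamma$ be the closed set of points whose entire orbits lie in $S$. Since $S$ is bounded, no two points of $\Gamma$ differ by an element of $\mathcal C$.

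The interiors of countably many such balls cover all unstable fixed points. An orbit converging to one of these points eventually enters one of the corresponding sets $\Gamma$. It therefore suffices to show that each set

$$Z=\{\theta\in G:A^n(\theta)\in\Gamma\}$$

is null. If $\theta\in Z$, then expressions (3) and (4) supply a vector $v$ with $\mathrm dA^{n+N}(\theta)v\in\mathcal C$. Because $\mathcal C$ is open, we may take $v$ rational. Let $Z_v$ be the Borel subset of $Z$ on which this inclusion holds.

For $\theta\in Z_v$ and small $s\ne0$, the difference $A^{n+N}(\theta+sv)-A^{n+N}(\theta)$ lies in $\mathcal C$. But $A^{n+N}$ maps $Z$ into $\Gamma$, so $\theta+sv\notin Z$. Thus each line parallel to $v$ meets $Z_v$ in isolated points. Fubini's theorem shows that $Z_v$ is null, and $Z$ is a countable union of such sets. □

Identity (3) is the new ingredient. However many dimensions the early iterations destroy, a typical orbit retains every direction that the later iterations could produce. Infinite differentiability would not suffice: a smooth map of the line can equal $2\theta$ near 0 and vanish on an interval elsewhere.

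Practitioners often start from random membership probabilities and apply an M-step. The resulting starts fill only a null set in $U$, but they are covered as well. Suppose that $A=\mathcal M\circ\mathcal E$, where $\mathcal E:U\to V$ and $\mathcal M:V\to U$ are analytic and $V$ is open and connected. For $n\ge N$, the largest rank of the differential of $A^n\circ\mathcal M$ is $\rho$, because $A^{n+1}=(A^n\circ\mathcal M)\circ\mathcal E$. The same proof, with $A^n\circ\mathcal M$ in place of $A^n$, gives the conclusion for the starts $\mathcal M(v)$ with almost every $v\in V$.

## 4. GLOBAL CONVERGENCE IN REGULAR MODELS

Consider an analytic EM problem, and let $A$ be any of the following algorithms.

(a) The EM map.

(b) The map $M_t$ with $0<t<2$, provided that it sends $U$ into itself and strictly increases $L$ at non-stationary points.

(c) The step halving map $A(\theta)=M_s(\theta)$, where $s$ is the first of $t,t/2,t/4,\ldots$ for which $M_s(\theta)\in U$ and

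$$L\{M_s(\theta)\}\ge L(\theta)+\frac s4\,\mathrm dL(\theta)^*B(\theta)^{-1}\mathrm dL(\theta).$$

In case (c) we require either $0<t<1$, or $t=1$ with $\mathrm dM_1$ non-singular at some point of $U$.

We use two theorems of Ostrowski (Ostrowski, 1973; Ortega, 1990). First, an orbit converging to a fixed point where the differential has spectral radius below 1 does so linearly, with error $O(\omega^n)$ for some $\omega<1$. Second, a bounded sequence whose increments tend to 0 has a connected set of limit points.

*Proposition 2.* Suppose that all stationary points of $L$ are non-degenerate. For almost every start, the sequence $\theta^{n+1}=A(\theta^n)$ either has no limit point in $U$ or converges linearly to a point where $\mathrm dL=0$ and $\mathrm d^2L$ is negative definite. The first alternative is impossible if $L$ is upper compact.

*Proof.* Near a non-stationary point, the gain $L\{A(\theta)\}-L(\theta)$ is bounded away from 0. This follows from continuity in cases (a) and (b). In case (c), all sufficiently short steps are acceptable throughout a neighbourhood, so the accepted length is bounded below. If the sequence has a limit point in $U$, then $L(\theta^n)$ converges, and so all its limit points in $U$ are stationary.

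Near a stationary point, algorithm (c) coincides with $M_t$. Indeed, for $u=M_t(\theta)-\theta$, Taylor's theorem and the positive semidefiniteness of $B+\mathrm d^2L$ give

$$L(\theta+u)-L(\theta)\ge\{t^{-1}-\tfrac12-o(1)\}\,u^*B(\theta)u,$$

whereas the acceptance test requires only $(4t)^{-1}u^*B(\theta)u$. This is the calculation behind proposition 2 of Lange (1995).

Now let $\phi\in U$ be a limit point. Choose a closed ball $S\subset U$ about $\phi$ containing no other stationary point, and a smaller open ball $S'$ about $\phi$ with $A(S')\subset S$. Only finitely many iterates lie in the compact set $S\setminus S'$. Hence a sufficiently late iterate in $S'$ has all its successors in $S'$, and the sequence converges to $\phi$.

For almost every start, $\phi$ is not unstable. In cases (a) and (b) this is proposition 1. In case (c), each map $M_s$ that can be used has a non-singular differential somewhere; for $s<1$, take any stationary point and use equation (2). By analyticity $M_s$ is a local diffeomorphism off a null set. Thus inverse images of null sets under $A$ are null. Construct the sets $\Gamma$ of proposition 1 in neighbourhoods where $A=M_t$. Each is null, since it meets every line parallel to $e$ at most once. Their inverse images under the iterates of $A$ are therefore null too.

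It follows that $\mathrm d^2L(\phi)$ has no positive eigenvalue. Being non-singular, it is negative definite. All eigenvalues of matrix (2) then lie in $(-1,1)$, which gives linear convergence. The last assertion follows from monotonicity. □

It remains to justify non-degeneracy. The next result combines parametric transversality (Guillemin and Pollack, 1974) with a dimension count of the kind used by Sontag (2002) for identifiability. We need it for general systems of equations.

*Proposition 3.* Let $V\subset\mathbb R^p$ be open, let $Y_1,\ldots,Y_m$ be connected open subsets of Euclidean spaces, and let $h_i:Y_i\times V\to\mathbb R^q$ be analytic. Suppose that, for every $\theta\in V$ and every non-zero $c\in\mathbb R^q$, at least $p+q$ of the functions $c^*h_i(\cdot,\theta)$ are non-constant. Then, for almost every $y=(y_1,\ldots,y_m)$, the differential $\mathrm d_\theta H$ has rank $q$ at every solution $\theta$ of

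$$H(y,\theta)=\sum_{i=1}^m h_i(y_i,\theta)=0.$$

In particular, there is no solution if $q>p$.

*Proof.* Put $Y=\prod Y_i$. Suppose that $\mathrm d_yH$ has rank below $q$ at $(y,\theta)$. Then, for some unit vector $c$, every function $c^*h_i(\cdot,\theta)$ has zero gradient at $y_i$. Select $p+q$ of these functions that are non-constant. By analyticity each has a non-zero derivative of positive order at $y_i$. Taking the least such order, we find a multi-index $\alpha_i$ with

$$\partial_{y_i}^{\alpha_i}c^*h_i(y_i,\theta)=0,\qquad \mathrm d_{y_i}\partial_{y_i}^{\alpha_i}c^*h_i(y_i,\theta)\ne0.$$

Fix the selected indices and multi-indices. Different equations involve different $y_i$, so these conditions define a submanifold of codimension $p+q$ in the space of triples $(y,\theta,c)$. That space has dimension $\dim Y+p+q-1$. The submanifold therefore projects onto a null subset of $Y$. There are only countably many selections. Hence, for almost every $y$, the matrix $\mathrm d_yH$ has rank $q$ for all $\theta$.

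The solutions of $H=0$ at which $\mathrm d_yH$ has rank $q$ form a smooth manifold. By Sard's theorem, almost every $y$ is a regular value of its projection onto $Y$. Regularity at $(y,\theta)$ means that the range of $\mathrm d_yH$ is contained in that of $\mathrm d_\theta H$. The latter thus has rank $q$. □

*Proposition 4.* The conclusions of proposition 2 hold in each of the following situations, whenever the EM problem is analytic and $A$ is one of algorithms (a)–(c).

(i) They hold for almost every sample if $L(\theta)=\sum_iL_i(y_i,\theta)$, each $L_i$ is analytic on $Y_i\times U$ with $Y_i$ open and connected, and for every $\theta$ and $c\ne0$ at least $2p$ of the functions $c^*\mathrm d_\theta L_i(\cdot,\theta)$ are non-constant.

(ii) They hold for any fixed sample and almost every $a$ if $L(\theta)=L_0(\theta)+a^*\tau(\theta)$, where $L_0$ and $\tau$ are analytic and $\mathrm d\tau$ has rank $p$ everywhere.

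*Proof.* In situation (i), apply proposition 3 to the score equations, with $q=p$. In situation (ii), the differential of the score with respect to $a$ has rank $p$, so the last paragraph of the preceding proof applies with $a$ in place of $y$. In both situations all stationary points are non-degenerate outside a null set. □

## 5. GLOBAL CONVERGENCE IN NORMAL MIXTURES

Write the normal density on $\mathbb R^d$ as $f(y|\eta)=\exp\{\eta^*T(y)-\Psi(\eta)\}$. Here $T$ lists the $r=d(d+3)/2$ monomials of degrees 1 and 2, and $\eta$ ranges over an open convex set. A mixture $g=\sum_{j=1}^k\pi_jf(\cdot|\eta_j)$ has $p=k(r+1)-1$ free parameters. Let $U$ be the parameter set with all weights positive. We assume that $y_1,\ldots,y_m$ do not lie in a hyperplane, as is true for almost every sample with $m\ge2p$.

Using the gradient function of Lindsay (1983), define

$$D(\eta|g)=\frac1m\sum_i\frac{f(y_i|\eta)}{g(y_i)},\qquad w_i=\frac{f(y_i|\eta)}{m\,g(y_i)D(\eta|g)}.$$

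Let $R(\eta|g)$ be the natural parameter of the normal distribution whose mean and covariance match those of the sample weighted by the $w_i$. The EM map $A$ is

$$\pi_j\longmapsto\pi_jD(\eta_j|g),\qquad \eta_j\longmapsto R(\eta_j|g). \tag{5}$$

It sends $U$ into itself. It is analytic on the larger open set $W$ where the weights sum to 1 and all $g(y_i)>0$. In particular, $W$ contains the points with non-negative weights.

Differentiation with respect to $\eta$ gives

$$\mathrm d\ln D=\mathrm d\Psi(R)-\mathrm d\Psi(\eta),\qquad \mathrm d^2\ln D=\operatorname{cov}_w(T)-\mathrm d^2\Psi(\eta). \tag{6}$$

Thus the fixed points of $R(\cdot|g)$ are the stationary points of $D(\cdot|g)$. At such a point

$$\mathrm dR=(\mathrm d^2\Psi)^{-1}\operatorname{cov}_w(T)=I+(\mathrm d^2\Psi)^{-1}\mathrm d^2\ln D, \tag{7}$$

which has real non-negative eigenvalues. Let $K(\eta',\eta)$ denote the Kullback–Leibler divergence of $f(\cdot|\eta')$ from $f(\cdot|\eta)$. Jensen's inequality gives

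$$\ln D\{R(\eta|g)|g\}\ge\ln D(\eta|g)+K\{R(\eta|g),\eta\}. \tag{8}$$

The distinct component parameters that carry positive weight in a mixture will be called its *atoms*. A mixture with $l$ atoms is *stationary of order $l$* if it is a stationary point of the $l$-component log-likelihood $L_l$. Equivalently, $D(\zeta|g)=1$ and $R(\zeta|g)=\zeta$ at every atom $\zeta$.

Part (b) below rests on the second-order test for splitting a component, studied by Fukumizu *et al.* (2003).

*Proposition 5.* If $m\ge2p$, then almost every sample has the following properties for every stationary mixture $g$ of order $l\le k$.

(a) The Hessian of $L_l$ at $g$ is non-singular.

(b) If $l<k$, then $\mathrm dR(\zeta|g)$ has an eigenvalue above 1 at each atom $\zeta$.

(c) If $l<k$, then each stationary point of $D(\cdot|g)$ other than an atom is non-degenerate and has $D\ne1$.

*Proof.* We first note a standard independence property. If $f_a=f(\cdot|\zeta_a)$ for distinct $\zeta_a$, and $\sum P_af_a\equiv0$ for polynomials $P_a$, then all $P_a$ vanish. Otherwise choose a line through the origin on which no non-zero $P_a$ vanishes identically and the exponents $\zeta_a^*T$ remain distinct. One term then dominates the others at infinity.

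Let $g=\sum_{a=1}^l\omega_af_a$ have positive weights and distinct atoms, and let $\zeta_0$ be a further point distinct from them. Put $u_a(y)=y^{(1)}-\mu_a^{(1)}$, the first co-ordinate centred at the mean of $f_a$. Consider the following functions of $y$:

- the score of $g$, with components $(f_a-f_l)/g$ for $a<l$ and $\omega_af_a\{T-\mathrm d\Psi(\zeta_a)\}/g$ for $1\le a\le l$;
- the functions $f_au_a^3/g$ for $1\le a\le l$;
- the functions $f_0\{T-\mathrm d\Psi(\zeta_0)\}/g$ and $f_0/g$.

No non-trivial linear combination of these is constant. To see this, suppose that a combination equals $\kappa$, and multiply by $g$. By independence, the polynomial multiplying $f_0$ vanishes, and that multiplying $f_a$ equals $\kappa\omega_a$. Comparison of monomials eliminates all coefficients except those of the $(f_a-f_l)/g$. The remaining constant polynomials sum to 0. Hence $\kappa=0$, and these coefficients vanish too.

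Let $p_l=l(r+1)-1$. Apply proposition 3 to four systems.

| Equations | Unknowns | Number of equations |
|---|---|---|
| $\mathrm dL_l=0$ | $p_l$ | $p_l$ |
| $\mathrm dL_l=0$, $\sum_if_a(y_i)u_a(y_i)^3/g(y_i)=0$ for one fixed $a$ | $p_l$ | $p_l+1$ |
| $\mathrm dL_l=0$, $\mathrm dD(\zeta_0\mid g)=0$ | $p_l+r$ | $p_l+r$ |
| $\mathrm dL_l=0$, $\mathrm dD(\zeta_0\mid g)=0$, $D(\zeta_0\mid g)=1$ | $p_l+r$ | $p_l+r+1$ |

The last three are needed only for $l<k$, when $p_l+r+1\le p$. Thus $m\ge2p$ suffices throughout. The first system gives part (a). The third has a block triangular Jacobian with diagonal blocks $\mathrm d^2L_l$ and $\mathrm d^2D$, and the fourth has no solution. These two facts give part (c).

The second system also has no solution, so $E_w(u_a^3)\ne0$ at each atom. The weighted sample and $f_a$ share their first two moments. Therefore

$$\operatorname{var}_w(u_a+\epsilon u_a^2)-\operatorname{var}_{f_a}(u_a+\epsilon u_a^2)=2\epsilon E_w(u_a^3)+O(\epsilon^2),$$

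which is positive for a small $\epsilon$ of the appropriate sign. Since $u_a+\epsilon u_a^2$ is an affine function of $T$, equations (6) and (7) give part (b). □

The next proof has three stages. The first uses the rapid collapse of narrow components, examined in the univariate case by Biernacki and Chrétien (2003). The second follows the method of Absil *et al.* (2005). The third controls components whose weights vanish and which therefore become invisible to the likelihood.

We need the gradient inequality of Łojasiewicz (1963). If $F$ is analytic near $x_0$, then

$$|F(x)-F(x_0)|^\gamma\le C\|\mathrm dF(x)\|$$

near $x_0$, for some $C$ and some $\gamma\in(0,1)$. By a finite covering, one pair of constants serves near any compact set on which $F$ is constant.

*Proposition 6.* For a sample with the properties in proposition 5, every EM sequence in $U$ along which $L$ is bounded converges to a fixed point of map (5) with non-negative weights. The limiting mixture is stationary of some order $l\le k$.

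*Proof.* Below, $c$ and $C$ denote positive constants that may depend on the sample and the sequence. We discard the starting point, so every iterate results from an M-step. The means then lie in the convex hull of the data, and the covariance matrices are bounded above.

*Compactness.* Each observation has membership probability at least $1/k$ in some component. At the following M-step that component receives weight at least $1/(mk)$, and within it the observation has $w_i\ge1/(mk)$. The weighted mean of the squared Mahalanobis distances is $d$. Hence this observation has squared distance at most $dmk$, and $g^n(y_i)\ge c$. Since $L$ is bounded, also $g^n(y_i)\le C$.

Fix a component $j$. Let $v_n$ be the determinant of its covariance matrix, and let $b_i$ be the Mahalanobis distance of $y_i$ from it. Some $b_i^2$ is at most $d$, so

$$D(\eta_j^n|g^n)\ge cv_n^{-1/2},\qquad w_i\le C\exp(-b_i^2/2). \tag{9}$$

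For sufficiently small $c$, the ellipsoid of Mahalanobis radius $cv_n^{-1/(2d)}$ has smaller volume than every non-degenerate simplex spanned by data points. The observations inside it thus lie in a hyperplane, which we take through a data point. By inequality (9), the others have total weight at most $C\exp(-cv_n^{-1/d})$. Up to a constant this bounds the updated variance normal to the hyperplane. Consequently

$$v_{n+1}\le C\exp(-cv_n^{-1/d}).$$

If $v_n$ ever falls below a sufficiently small threshold, it at least halves at every later step. Inequality (9) and update (5) then force $\pi_j^n\to\infty$, which is impossible. Hence all $\eta_j^n$ remain in a compact set, which we may take to be convex.

*Convergence of the mixture.* Put $z_j=\sqrt{\pi_j}$ and

$$F(z,\eta)=\frac1m\sum_i\ln\Big\{\sum_jz_j^2f(y_i|\eta_j)\Big\}-\sum_jz_j^2.$$

This function is analytic for $z\ne0$. Along the sequence its value is $F_n=L(\theta^n)/m-1$. Define

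$$\Delta_n^2=\sum_j\{(z_j^{n+1}-z_j^n)^2+\pi_j^{n+1}\|\eta_j^{n+1}-\eta_j^n\|^2\}.$$

The EM inequality gives

$$F_{n+1}-F_n\ge\sum_j\pi_j^{n+1}\Big\{\ln\frac{\pi_j^{n+1}}{\pi_j^n}+K(\eta_j^{n+1},\eta_j^n)\Big\}\ge c\Delta_n^2.$$

With $D_j=D(\eta_j^n|g^n)$, the partial derivatives at the $n$th iterate are

$$\frac{\partial F}{\partial z_j}=2(1+\sqrt{D_j})(z_j^{n+1}-z_j^n),\qquad \frac{\partial F}{\partial\eta_j}=\pi_j^{n+1}\{\mathrm d\Psi(\eta_j^{n+1})-\mathrm d\Psi(\eta_j^n)\}.$$

Thus $\|\mathrm dF\|\le C\Delta_n$. Put $e_n=\lim_sF_s-F_n$. The gradient inequality near the compact set of limit points yields $e_n^\gamma\le C\Delta_n$ for large $n$. When $e_n>0$, concavity gives

$$e_n^{1-\gamma}-e_{n+1}^{1-\gamma}\ge(1-\gamma)e_n^{-\gamma}(e_n-e_{n+1})\ge c\Delta_n.$$

When $e_n=0$, also $\Delta_n=0$. It follows that $\sum\Delta_n<\infty$.

Hence the weights converge, and so does each $\eta_j^n$ whose limiting weight is positive. The mixtures converge to some $g^\infty$, with

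$$|g^{n+1}(y_i)-g^n(y_i)|\le C\Delta_n.$$

Passing to the limit in update (5) shows that $g^\infty$ is stationary of some order $l$.

*Vanishing components.* Suppose that $\pi_j^n\to0$, so that $l<k$. Inequality (8) and the last bound give

$$\ln D(\eta_j^{n+1}|g^{n+1})\ge\ln D(\eta_j^n|g^n)+c\|\eta_j^{n+1}-\eta_j^n\|^2-C\Delta_n.$$

The left-hand side is bounded and $\sum\Delta_n$ is finite. Thus the increments of $\eta_j^n$ tend to 0. Its limit points form a connected set of fixed points of $R(\cdot|g^\infty)$. By proposition 5(c), these fixed points are isolated apart from the finitely many atoms, so there are only countably many. A non-empty countable connected subset of Euclidean space is a single point. □

*Proposition 7.* Fit $k$ normal components with unrestricted weights, means and covariance matrices to $m\ge2p$ observations in $\mathbb R^d$. For almost every sample and almost every start, exactly one of the following occurs.

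(a) The log-likelihood tends to $+\infty$.

(b) The EM sequence converges linearly to a local maximum of the likelihood over mixtures with non-negative weights. The $l\le k$ components with positive limiting weight are distinct, and they form a local maximum of $L_l$ with negative definite Hessian.

*Proof.* Take a sample as in proposition 5, and suppose that $L$ is bounded along the sequence. By proposition 6 the sequence converges to a fixed point $\theta^\infty\in W$. By proposition 1, for almost every start this point is not unstable.

Suppose that two indices $j\ne j'$ share the same atom $\zeta$, whether or not both have positive weight. Then $l<k$. Both components are updated by the same function $R(\cdot|g)$, so its dependence on $g$ cancels to first order in their difference. For the surjective linear map $\Pi\theta=\eta_j-\eta_{j'}$, we obtain

$$\Pi\,\mathrm dA(\theta^\infty)=\mathrm dR(\zeta|g^\infty)\,\Pi.$$

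Every eigenvalue of $\mathrm dR$ is therefore an eigenvalue of $\mathrm dA$. Proposition 5(b) makes $\theta^\infty$ unstable, a contradiction. Thus each atom belongs to exactly one index, and components of zero weight lie away from the atoms.

Let $\mathcal Z$ index the zero weights. Near $\theta^\infty$, use three groups of co-ordinates:

1. the weights $\pi_j$ for $j\in\mathcal Z$;
2. the parameter $\vartheta$ of the remaining mixture, with its weights renormalized;
3. the parameters $\eta_j$ for $j\in\mathcal Z$.

When the first group is 0, it remains 0, and the third group has no effect on $g$. Hence $\mathrm dA(\theta^\infty)$ is block triangular. Its diagonal blocks are the scalars $D(\eta_j^\infty|g^\infty)$ for $j\in\mathcal Z$, the differential of the $l$-component EM map, and the matrices $\mathrm dR(\eta_j^\infty|g^\infty)$ for $j\in\mathcal Z$.

By equations (2) and (7), all their eigenvalues are real and non-negative. None equals 1, by proposition 5, and none exceeds 1. This proves linear convergence. It also shows that $\mathrm d^2L_l$ is negative definite and that $D(\eta_j^\infty|g^\infty)<1$ for $j\in\mathcal Z$.

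Finally, for nearby $\theta$ with non-negative weights, the inequality $\ln x\le x-1$ gives

$$L(\theta)\le L_l(\vartheta)+m\sum_{j\in\mathcal Z}\pi_j\{D(\eta_j|g_\vartheta)-1\}\le L_l(\vartheta)\le L(\theta^\infty).$$

Thus $\theta^\infty$ is a local maximum. □

By the remark after proposition 1, the conclusion also holds when the algorithm starts from almost every matrix of positive membership probabilities.

A common restriction of the model destroys the result. Slow movement of EM near a single normal fit has been studied for symmetric mixtures by Dwivedi *et al.* (2020). In the following counter-example the trouble is caused by the *asymmetry* of the data.

*Proposition 8.* Fit two univariate normal components with free weights, free means and an unknown common variance. For every sample with non-zero third central moment, there is a non-empty open set of starts from which EM converges to a stationary point that is not a local maximum.

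*Proof.* By an affine change of the data, assume that the sample has mean 0, variance 1 and third moment $\kappa>0$. Put $\delta=\mu_1-\mu_2$, $v=\pi(1-\pi)$ and $b=1-2\pi$. Every M-step lands on the surface

$$\mu_1=(1-\pi)\delta,\qquad\mu_2=-\pi\delta,\qquad\sigma^2=1-v\delta^2.$$

On this surface the log-odds of membership in the first component are $\operatorname{logit}\pi+\delta(y-b\delta/2)/\sigma^2$. The membership probability is therefore

$$\pi+v\delta y+\tfrac12vb\delta^2(y^2-1)+O(\delta^3),$$

uniformly over the sample and over $2/3\le\pi\le5/6$. Averaging this expression, and then its product with $y$, gives the updates

$$\pi'=\pi+O(\delta^3),\qquad\delta'=\delta+\tfrac12b\kappa\delta^2+O(\delta^3).$$

Here $b\le-1/3$. Thus, for $0<\delta<\delta_0$ with $\delta_0$ small,

$$0<\delta'\le\delta-\kappa\delta^2/7,\qquad|\pi'-\pi|\le\delta-\delta'.$$

The relatively open region defined by $0<\delta<\delta_0$ and $|\pi-3/4|+\delta<1/12$ is consequently invariant. Within it $\delta^n\to0$ and $\pi^n$ converges. Its inverse image under the EM map is a non-empty open set in the full parameter space.

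The limit is the single normal fit, which is stationary. On the surface, the mixture has mean 0, variance 1 and third cumulant $vb\delta^3$. Its ratio to the standard normal density is $1+vb\delta^3(y^3-3y)/6+O(\delta^4)$. Hence

$$L(\pi,\delta)=L(\pi,0)+\frac m6vb\kappa\delta^3+O(\delta^4).$$

Small negative values of $\delta$ increase the likelihood, so the limit is not a local maximum. □

## 6. DISCUSSION

For the regular models of proposition 4, Lange's explanation of saddle point convergence is vindicated: it requires an exceptional sample or an exceptional start. His hypothesis of isolated stationary points holds almost surely, and whenever the sequence has a limit point his local theory almost surely applies there. Unrestricted normal mixtures behave equally well apart from collapse of a component. Proposition 8 shows that this cannot be expected of every singular model. Degeneracy built into a parameterization can persist for almost all data.

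Proposition 1 makes no use of likelihoods or of monotonicity. It applies to any analytic self-map of a connected open set, including analytic conditional maximization algorithms and gradient ascent on $\mathbb R^p$ with an analytic objective and any fixed step length.

The results have limits. They do not identify the global maximum or bound the time spent near a saddle point. A deterministic start may belong to the exceptional null set, and so may rounded data. For discrete data we obtain convergence to a local maximum only through a prior. Our safeguarded EM gradient algorithm uses step halving, and the limited line search of Lange (1995) is not covered. We have not tried to minimize the constant in the requirement $m\ge2p$.

It would be useful to decide which other singular models, such as factor analysis and hidden Markov models with normal outputs, follow proposition 7 and which follow proposition 8. Proposition 1 already excludes limits with positive curvature wherever their EM maps are analytic self-maps of a connected domain. What remains is to classify the degeneracies that survive perturbation of the data.
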